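\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{The value of the time change in\\ stochastic Volterra control and games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We control a linear Volterra equation with additive time-changed L\'evy noise under two information flows: the one generated by the noise, and its enlargement with the whole path of the time change. Drift kernels and cost weights are deterministic, controls are unconstrained, and the cost is an $L^p$ norm. For $1<p<\infty$ we prove that the enlargement divides the optimal cost by at most Choi's martingale transform constant $c_p$, and that $c_p$ is best possible over predictable noise kernels. For smooth deterministic kernels the best constant is still of order $\max\{p,p/(p-1)\}$, and no constant works for $p=1$. When two players have different costs, Nash equilibria transfer between the flows if $p=2$. For every other $p\in(1,\infty)$, no constant compares a player's equilibrium costs.
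\end{abstract}

\section{Introduction}

Two players act, through real controls $u=(u_1,u_2)$, on the Volterra dynamics
\begin{equation}\label{X}
X^u(t)=x_0(t)+\int_0^t\Big(\alpha(t,s)X^u(s)+\sum_{i=1}^2b_i(t,s)u_i(s)\Big)ds+\int_0^t\!\!\int_\R\kappa(t,s,z)\,\mu(dsdz),
\end{equation}
for $t\in[0,T]$. Here $\mu$ is a L\'evy noise run with an independent, absolutely continuous time change $\Lambda$. The functions $x_0,\alpha,b_i$ are deterministic, while $\kappa$ may be random. The players first share the cost
\begin{equation}\label{N}
N(u):=\Big(\E\int_0^T\big(q(t)|X^u(t)|^p+r_1(t)|u_1(t)|^p+r_2(t)|u_2(t)|^p\big)dt\Big)^{1/p},
\end{equation}
with deterministic weights $q,r_1,r_2\ge0$. Later each player has a cost $N_i$ of this form with individual weights. With performance functionals $-N_i^p$, these are games of the kind studied by Di Nunno and Giordano \cite{DG}, and \eqref{X} contains the cash flow equation of \cite[Section 4.1]{DG}.

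The method of \cite{DG}, which goes back to \cite{DS,DG2}, uses two filtrations. The filtration $\bbF$ is generated by the noise. The filtration $\bbG$ also contains the entire path of $\Lambda$ from time zero. Under $\bbG$ the noise has conditionally independent increments and an explicit integral representation is available, but $\bbG$-controls anticipate the time change and cannot be implemented. Maximum principles are stated in \cite[Section 3.1]{DG} for both flows, without a comparison of the outcomes. We determine how far a solution under $\bbG$ can be turned into one under $\bbF$.

Let $V^\bbF\ge V^\bbG$ be the infima of \eqref{N} under the two flows. For $1<p<\infty$ put $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. Our main result (Theorems \ref{upper} and \ref{sharp}) is the sharp inequality
\begin{equation}\label{main}
V^\bbF\le c_p\,V^\bbG ,
\end{equation}
where $c_p\in[(p^*-1)/2,\,p^*/2]$ is the constant found by Choi \cite{Choi} for martingale transforms with multipliers in $[0,1]$. It does not depend on the kernels, the horizon, the L\'evy measure or the law of $\Lambda$. The $\bbF$-control behind \eqref{main} is obtained explicitly from the $\bbG$-control through the non-anticipating derivative. With $\bbF$-predictable $\kappa$, the constant is approached by Brownian noises whose time-change rate is uniformly as close to $1$ as we wish.

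Randomness of $\kappa$ is not the reason why the constant grows. For smooth deterministic kernels we obtain ratios $V^\bbF/V^\bbG\ge2^{-10}p^*$, and unbounded ratios at $p=1$ (Theorem \ref{det}). For players with different costs, the exponent $p=2$ is exceptional. There every equilibrium under one flow yields an equilibrium under both, at no greater cost to either player (Proposition \ref{quad}). For any other $p\in(1,\infty)$, a player's equilibrium cost can vanish under either flow and be positive under the other (Theorem \ref{game}).

Inequality \eqref{main} is a prophet inequality in the spirit of \cite{KS}, with a prophet who foresees the intensity of the noise but not the noise. Problems with relaxed information serve as bounds in stochastic dynamic programming \cite{BSS}. The gain from an enlargement of filtration has been expressed through entropy in \cite{AIS} and estimated through causal transport in \cite{ABZ}; those quantities depend on the information added. Enlargement with a time change is also used for utility maximisation in \cite{DHKV}. We know of no earlier comparison of $V^\bbF$ and $V^\bbG$ that is uniform in the time change.

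Several of our tools are borrowed. The upper bound applies Choi's version of Burkholder's inequality \cite{Bur} to a Kunita--Watanabe projection; see \cite{BO} for Choi's inequality in continuous time. Embedding dyadic martingales to obtain lower bounds is the method used for Fourier multipliers in \cite{Bou,GMS,BO}. Here the embedding has to defeat every $\bbF$-control, and not just one operator, and we use the memory of \eqref{X} for this. The deterministic examples combine the halving adversary of online load balancing \cite{ANR,AAG} with Riesz products and Grothendieck's inequality.

Section 2 fixes the framework. Section 3 proves the upper bound and treats quadratic games. Section 4 proves sharpness and gives the examples of games. Section 5 deals with deterministic kernels and closes with two extensions of the model for which \eqref{main} fails.

\section{Time change and the two information flows}

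We work in the setting of \cite{DS,DG}, with all $\sigma$-algebras completed. Let $\lambda^B,\lambda^H$ be non-negative, stochastically continuous processes in $L^1(dt\times dP)$. Let $\nu$ be a $\sigma$-finite measure on $\R_0=\R\setminus\{0\}$ with finite second moment, and put
\[
\Lambda(dtdz)=\lambda^B_t\,dt\,\delta_0(dz)+\lambda_t^H\,dt\,\nu(dz).
\]
We write $\F^\Lambda_t$ for the $\sigma$-algebra generated by $\Lambda$ up to time $t$, and $\F^\Lambda=\F^\Lambda_T$. Given $\F^\Lambda$, the noise $\mu$ is the sum of a Gaussian measure $B$ on $[0,T]\times\{0\}$ and an independent centred Poisson measure on $[0,T]\times\R_0$, both with variance measure $\Lambda$. Its natural filtration $\F^\mu_t$ contains $\F_t^\Lambda$, see \cite[Section 2.2]{DS}. The flows $\bbF$ and $\bbG$ are
\[
\F_t=\bigcap_{s>t}\F^\mu_s,\qquad \G_t=\F_t^\mu\vee\F^\Lambda .
\]
The second is right-continuous \cite[Lemma 2.4]{DS}, so $\F_t\subseteq\G_t$. The spaces $L^p(dP)$ refer to $\G_T$. Let $\mathcal I^\bbF\subseteq\mathcal I^\bbG$ be the spaces of $\bbF$- and $\bbG$-predictable fields in $L^2(d\Lambda\times dP)$. The It\^o integral with respect to $\mu$ is an isometry on them. We use two known results.

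\begin{teo}[{\cite[Theorem 3.3]{DS}, \cite[Section 2]{DG}}]\label{rep}
For each $\xi\in L^2(dP)$ there is a unique $\D\xi\in\mathcal I^\bbG$, the non-anticipating derivative of $\xi$, such that
\[
\xi=\E[\xi|\F^\Lambda]+\int_0^T\!\!\int_\R\D_{s,z}\xi\,\mu(dsdz).
\]
\end{teo}

\begin{teo}[{\cite{Choi}, \cite[Section 1]{BO}}]\label{choi}
For $1<p<\infty$ let $c_p$ be the least constant such that $\|\sum_k v_k\Delta_k\|_p\le c_p\|\sum_k\Delta_k\|_p$ for all finite real martingale difference sequences $(\Delta_k)_{k\ge0}$ and predictable $v_k\in[0,1]$. Then $\max\{1,(p^*-1)/2\}\le c_p\le p^*/2$. Moreover, $c_p$ is the supremum of $\|f_D\|_p/\|f\|_p$ over
\begin{equation}\label{PW}
f=\sum_{k=1}^n a_k(\sigma_{<k})\sigma_k\ne0,\qquad f_D=\sum_{k\in D}a_k(\sigma_{<k})\sigma_k ,
\end{equation}
where $n\ge1$, $D\subseteq\{1,\dots,n\}$ is deterministic, the $\sigma_k$ are independent fair signs, and $a_k$ is a real function of $\sigma_{<k}=(\sigma_j)_{j<k}$.
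\end{teo}

\section{Comparison of values in time-changed Volterra games}

Let $1\le p<\infty$. We assume that $x_0,\alpha,b_i,q,r_i$ are bounded, measurable and deterministic. We also assume that $\kappa$ is jointly measurable, that $\kappa(t,\cdot,\cdot)\in\mathcal I^\bbF$ for each $t$, and that the stochastic integral in \eqref{X} belongs to $L^p(dt\times dP)$. By the Neumann series, \eqref{X} has a unique solution in $L^p(dt\times dP)$ for controls in that space. The players may receive information with individual delays $d_1,d_2\ge0$.

\begin{defin}
The admissible set $\A_i^\bbF$ consists of the real processes in $L^p(dt\times dP)$ that are predictable for $(\F_{(t-d_i)^+})$. The set $\A_i^\bbG$ is defined in the same way with $(\G_{(t-d_i)^+})$. The values $V^\bbF$ and $V^\bbG$ are the infima of \eqref{N} over $\A^\bbF_1\times\A^\bbF_2$ and $\A^\bbG_1\times\A^\bbG_2$.
\end{defin}

\subsection{An upper bound}

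The map $u(t)\mapsto\E[u(t)|\F_t]$ does not commute with the time integrals in \eqref{X}. We condition instead at the time of each shock, and set
\begin{equation}\label{Pi}
\Pi\xi:=\E[\xi]+\int_0^T\!\!\int_\R\E[\D_{s,z}\xi\,|\,\F_s]\,\mu(dsdz),\qquad \xi\in L^2(dP).
\end{equation}
The integrand is understood as the $\bbF$-predictable projection of $\D\xi$.

\begin{prop}\label{proj}
The operator $\Pi$ is the orthogonal projection onto the space spanned by the constants and the integrals of fields in $\mathcal I^\bbF$. For $1<p<\infty$ it defines an operator on $L^p(dP)$ of norm at most $c_p$, which maps $\G_t$-measurable variables to $\F_t$-measurable ones.
\end{prop}

\begin{proof}
Since $\Lambda$ is $\bbF$-adapted and continuous in time, the predictable projection is the orthogonal projection of $\mathcal I^\bbG$ onto $\mathcal I^\bbF$. With Theorem \ref{rep} this gives the first claim. If $\xi\in L^2(dP)$ is $\G_t$-measurable, then $\D\xi$ vanishes after $t$, so $\Pi\xi$ is $\F_t$-measurable.

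For the norm bound, let $t_k=kT2^{-n}$ and consider the discrete filtration
\[
\C_{2k}=\F^\mu_{t_k},\qquad \C_{2k+1}=\F^\mu_{t_k}\vee\F^\Lambda_{t_{k+1}},
\]
which reveals the time change and the noise alternately. Put
\[
\Pi_n\xi=\E[\xi]+\sum_{k=0}^{2^n-1}\big(\E[\xi|\C_{2k+2}]-\E[\xi|\C_{2k+1}]\big).
\]
This is a martingale transform with multipliers $0$ and $1$. Its norm is therefore at most $c_p$ on $L^p$ and at most $1$ on $L^2$.

Given $\G_{t_k}$, the law of $\mu$ on $(t_k,t_{k+1}]\times\R$ depends only on $\Lambda$ on that strip. Hence $\C_{2k+2}$ and $\G_{t_k}$ are conditionally independent given $\C_{2k+1}\subseteq\G_{t_k}$, that is,
\begin{equation}\label{ci}
\E[\zeta|\C_{2k+2}]=\E[\zeta|\C_{2k+1}]\qquad\text{for integrable $\G_{t_k}$-measurable }\zeta .
\end{equation}
In particular $\Pi_n\xi=\E[\xi]=\Pi\xi$ for $\F^\Lambda$-measurable $\xi$.

Let $A=\{0\}$, or $A\subset\R_0$ with $\nu(A)<\infty$. Consider $\xi=\zeta\mu((t_k,t_{k+1}]\times A)$ with $\zeta$ bounded and $\G_{t_k}$-measurable. In $\Pi_n\xi$, the terms of index greater than $k$ vanish by \eqref{ci}. Those of smaller index vanish because $\E[\xi|\G_{t_k}]=0$, and so do $\E[\xi]$ and $\E[\xi|\C_{2k+1}]$. Thus
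\[
\Pi_n\xi=\E[\zeta|\F^\mu_{t_{k+1}}]\,\mu((t_k,t_{k+1}]\times A),
\]
and the first factor is $\G_{t_k}$-measurable by \eqref{ci}.

Now take $\xi=\zeta\mu((s_1,s_2]\times A)$, where $s_1<s_2$ are dyadic points and $\zeta$ is bounded and $\G_{s_1}$-measurable. For large $n$, the variable $\Pi_n\xi$ is the $\bbG$-integral over $(s_1,s_2]\times A$ of the step process equal to $\E[\zeta|\F^\mu_{t_{k+1}}]$ on $(t_k,t_{k+1}]$. At each non-dyadic $s$, this process converges boundedly to $\E[\zeta|\F_s]$ by backward martingale convergence. The It\^o isometry gives $\Pi_n\xi\to\Pi\xi$ in $L^2$.

By Theorem \ref{rep}, the variables considered span a dense subspace of $L^2$, so $\Pi_n\to\Pi$ strongly on $L^2$. Fatou's lemma gives $\|\Pi\xi\|_p\le c_p\|\xi\|_p$ on $L^2\cap L^p$. The claims on $L^p$ follow by density.
\end{proof}

\begin{teo}\label{upper}
Let $1<p<\infty$ and $u\in\A_1^\bbG\times\A_2^\bbG$. Then $(\Pi u)_i(t):=\Pi(u_i(t))$ defines a control in $\A_1^\bbF\times\A_2^\bbF$, and $N(\Pi u)\le c_pN(u)$. In particular,
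\[
V^\bbG\le V^\bbF\le c_pV^\bbG .
\]
\end{teo}

\begin{proof}
By Proposition \ref{proj}, $\Pi u_i$ belongs to $L^p(dt\times dP)$ and is $\F_{(t-d_i)^+}$-measurable for a.e.\ $t$. It is the $L^p$ limit of its backward time averages, so it has a predictable version. The operator $\Pi$ commutes with integration against bounded deterministic kernels. It fixes $x_0(t)$ and the stochastic integral in \eqref{X}. Applying it to \eqref{X} and using uniqueness, we get $X^{\Pi u}(t)=\Pi X^u(t)$ for a.e.\ $t$. It remains to apply the norm bound to each term of \eqref{N}.
\end{proof}

\subsection{The quadratic game case}

Let player $i$ have the cost $N_i$ given by \eqref{N} with weights $q^i,r^i_1,r^i_2$. An admissible pair is a Nash equilibrium under a given flow if neither player can lower their own cost by an admissible change of their own control.

\begin{prop}\label{quad}
Let $p=2$ and let $\hat u$ be a Nash equilibrium under $\bbG$ or under $\bbF$. Then $\Pi\hat u$ is a Nash equilibrium under both flows, and $N_i(\Pi\hat u)\le N_i(\hat u)$ for $i=1,2$.
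\end{prop}

\begin{proof}
Write $X^u=X^0+K_1u_1+K_2u_2$, where the $K_i$ are bounded deterministic operators on $L^2(0,T)$. By convexity, $u$ is an equilibrium if and only if, for $i=1,2$, the process $\Gamma_i(u)=K_i^*(q^iX^u)+r^i_iu_i$ is orthogonal in $L^2(dt\times dP)$ to the admissible set of player $i$. As in the previous proof, $\Gamma_i(\Pi\hat u)=\Pi\Gamma_i(\hat u)$. For $w\in\A_i^\bbG$ we have $\Pi w\in\A_i^\bbF\subseteq\A_i^\bbG$, and so
\[
\langle\Gamma_i(\Pi\hat u),w\rangle=\langle\Gamma_i(\hat u),\Pi w\rangle=0 .
\]
Thus $\Pi\hat u$ is an equilibrium under $\bbG$. Being $\bbF$-admissible, it is also one under $\bbF$. The cost bound is Theorem \ref{upper} with $c_2=1$.
\end{proof}

\section{Sharpness of the comparison}

\subsection{A family of Volterra systems}\label{blocks}

In the examples, $T=2$, $d_1=d_2=0$, $\alpha=b_2=0$ and $\lambda^H=0$. Unless stated otherwise, $x_0=0$, $q=1$ and $r_1=r_2=0$. Let $W$ be a Brownian motion and $\eps=(\eps_k)$ a finite family of independent fair signs, independent of $W$. The rate $\lambda=\lambda^B$ is a function of $(t,\eps)$, smooth in $t$, and $B_t=\int_0^t\sqrt{\lambda_s}\,dW_s$.

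The memory lets the scalar state store a vector. Let $(S,m)$ be a finite probability space, whose points we call \emph{sites}. Fix a non-negative $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^p=1$. Divide $(1,2)$ into intervals of lengths $m(x)$, $x\in S$, and let $\varphi_x$ be $\varphi$ transported affinely to the interval of $x$. For $f\in\R^S$ put
\[
\widehat f(t)=\sum_{x\in S}f(x)\varphi_x(t),\qquad\text{so that}\quad\int_0^2|\widehat f|^p\,dt=\int_S|f|^p\,dm .
\]
Our kernels are finite sums of terms $\widehat f(t)\psi(s)$, with $\psi$ supported in $[0,1]$. Hence $X^u=\widehat Z$ for a random $Z\in\R^S$, and
\begin{equation}\label{NZ}
N(u)=\|Z\|_{L^p(P\otimes m)} .
\end{equation}
We divide $(0,1)$ into finitely many open intervals, called \emph{windows}. We set $\lambda=1$ except where specified, and use three devices.

\medskip\noindent\emph{Disclosure of $\eps_k$.} In one window put $\lambda_t=1+\delta\eps_k\chi(t)$. Here $0<\delta<1$, and $\chi\ne0$ is smooth, has values in $[0,1]$ and has compact support in the window. Every sign will be disclosed, so $\G_0=\sigma(\eps)$. The rate never depends on a sign before its disclosure.

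\medskip\noindent\emph{Control in a subspace $E\subseteq\R^S$.} Take a basis $(f_j)$ of $E$ and smooth orthonormal functions $\psi_j$ with compact support in one window. Add $\sum_j\widehat f_j(t)\psi_j(s)$ to $b_1$. This adds to $Z$ the vector
\[
U=\sum_jf_j\int\psi_j(s)u_1(s)\,ds\in E .
\]
Any $E$-valued $p$-integrable vector $\sum_jU^jf_j$ known at the start of the window is obtained by taking $u_1=\sum_jU^j\psi_j$ there. Under $\bbF$, the vector $U$ is always a function of the signs already disclosed and of $W$ up to the end of the window.

\medskip\noindent\emph{A shock selected by the time change.} Let $e$ be a function of the signs already disclosed. For each of its possible values $e'$, let $A_{e'}:\R^M\to\R^S$ be linear, with columns $A_{e',j}$. Reserve one window for each $e'$, and choose smooth orthonormal functions $\omega_{e',1},\dots,\omega_{e',M}$ with compact support in it. In this window let $\lambda=1$ if $e=e'$. Otherwise let $\lambda$ drop smoothly so as to vanish on these supports. Add the deterministic term $\sum_{e',j}\widehat{A}_{e',j}(t)\omega_{e',j}(s)$ to $\kappa$. This adds $A_eg$ to $Z$, where
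\[
g^j=\sum_{e'}\int\omega_{e',j}\,dB=\int\omega_{e,j}\,dW .
\]
The vector $g$ is observed under both flows. It is standard Gaussian, and independent of $\eps$ and of $W$ before these windows, jointly.

\subsection{Choi's constant is best possible}

\begin{teo}\label{sharp}
Let $1<p<\infty$, $0<C<c_p$ and $0<\delta<1$. There is a system \eqref{X}--\eqref{N} with $\bbF$-predictable $\kappa$, driven by a time-changed Brownian motion with smooth rate satisfying $|\lambda-1|\le\delta$, such that $V^\bbF>C\,V^\bbG$.
\end{teo}

\begin{proof}
Choose $f$ and $D$ in \eqref{PW} with $\|f_D\|_p>C\|f\|_p$. The signs $\eps_k$ are indexed by $D^c=\{1,\dots,n\}\setminus D$, and $S=\{-1,1\}^{D^c}$ carries the uniform measure. We arrange $n$ consecutive stages.

If $k\notin D$, stage $k$ consists of a control in the space of functions $x\mapsto x_kU(x_{<k})$, \emph{followed} by the disclosure of $\eps_k$. If $k\in D$, it consists of one window with $\lambda=1$, and $\rho_k$ denotes the sign of the increment of $B$ over it. By It\^o's representation theorem, $\rho_k=\int\eta_k\,dB$ for some $\eta_k\in\mathcal I^\bbF$ supported in that window. At site $x$ define
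\[
\sigma_k^x=\rho_k\quad(k\in D),\qquad\sigma_k^x=x_k\eps_k\quad(k\notin D).
\]
For each $x$, these are independent fair signs. The variables $\sigma^x_{<k}$ are known under $\bbF$ when stage $k$ starts. Hence
\[
\kappa(t,s)=\sum_{k\in D}\sum_{x\in S}\varphi_x(t)\,a_k(\sigma^x_{<k})\,\eta_k(s)
\]
is $\bbF$-predictable in $s$. Its stochastic integral is bounded, and any control gives
\begin{equation}\label{Zchoi}
Z(x)=f_D(\sigma^x)+\sum_{k\notin D}x_kU_k(x_{<k}).
\end{equation}

Under $\bbG$ the choice $U_k(x_{<k})=\eps_ka_k(\sigma^x_{<k})$ is admissible. It gives $Z(x)=f(\sigma^x)$, so $V^\bbG\le\|f\|_p$.

Now take any $\bbF$-control, and put $y_k=x_k\eps_k$. Under $P\otimes m$, the variables $y$, $\eps$ and $W$ are independent. The first term of \eqref{Zchoi} is a function of $(y,W)$. Since $\eps_k$ is disclosed after the control of stage $k$, the variable $U_k(x_{<k})$ is an integrable function of $(y_{<k},\eps_{<k},W)$. Hence $x_kU_k(x_{<k})=\eps_ky_kU_k(x_{<k})$ has conditional mean zero given $(y,W)$. By \eqref{NZ} and Jensen's inequality, $N(u)\ge\|f_D\|_p$. Therefore $V^\bbF\ge\|f_D\|_p>C\,V^\bbG$.
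\end{proof}

\begin{obs}
The example can be made to have bounded $\kappa$ and a strictly convex cost. The process $\eta_k$ is bounded away from the right end of its window. Cutting it off near that end makes $\kappa$ and each of its $t$-derivatives bounded. This changes $Z$ by a variable that does not depend on the control and is arbitrarily small in $L^p$. Likewise, small constant weights $r_1,r_2>0$ do not decrease $V^\bbF$, and they increase the cost of the above $\bbG$-control arbitrarily little.
\end{obs}

\subsection{Players with different costs, an example}

Proposition \ref{quad} has no counterpart for other exponents, even with a worse constant. It suffices to let the second player bear a side effect of the first player's decision.

\begin{teo}\label{game}
Let $1<p<\infty$, $p\ne2$. There is a game with smooth deterministic kernels that has Nash equilibria under both flows, and in which $N_2=0$ at every $\bbG$-equilibrium while $N_2$ equals a positive constant at every $\bbF$-equilibrium. There is another such game with the roles of $\bbF$ and $\bbG$ exchanged.
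\end{teo}

\begin{proof}
Take four sites $(+,-,0,*)$. Let $x_0=\widehat f$ with $f=(0,0,-c,-c')$, where $c,c'\in\R$ are chosen below. First comes a control in $\{(v+w,v-w,v,v):v,w\in\R\}$. Then one sign $\eps$ is disclosed, and a standard Gaussian shock $g$ is added at site $\eps$. Choose the weights so that
\[
N_1^p=\E\big[|Z(+)|^p+|Z(-)|^p+|Z(0)|^p\big],\qquad N_2^p=\E|Z(*)|^p+\E\int_0^2|u_2|^pdt .
\]
Since $b_2=0$, the equilibria are the pairs in which $u_2=0$ and $u_1$ minimises $N_1$. With $\ell_0(a)=|a|^p$ and $\ell_1(a)=\E|a+g|^p$, we have
\[
N_1^p=\E\big[\ell_0(v-c)+\ell_1(v+\eps w)+\ell_0(v-\eps w)\big].
\]
Under $\bbF$, the pair $(v,w)$ is independent of $\eps$, so $w=0$ is optimal by convexity. Under $\bbG$, it may depend on $\eps$. Define the convex functions
\[
\Phi^\bbF=\ell_0+\ell_1,\qquad\Phi^\bbG(v)=\min_w\big(\ell_1(v+w)+\ell_0(v-w)\big).
\]
Under each flow the minimum of $N_1$ is attained. Every minimiser has $v$ a.s.\ equal to the unique minimum point of $\ell_0(\cdot-c)+\Phi$, with the corresponding $\Phi$. Call these points $v^\bbF(c)$ and $v^\bbG(c)$.

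Suppose that they agree for all $c$. Given $v$, choose $c$ with $\ell_0'(c-v)=(\Phi^\bbF)'(v)$. Then $v=v^\bbF(c)=v^\bbG(c)$, so $(\Phi^\bbF)'(v)$ is a subgradient of $\Phi^\bbG$ at $v$. Hence $\Phi^\bbF-\Phi^\bbG$ is constant. The constant is zero, because $\ell_0$ and $\ell_1$ are both minimal at $0$. Thus $w=0$ attains the minimum in $\Phi^\bbG(v)$ for every $v$. This gives $\ell_1'=\ell_0'$, and so $\ell_1-\ell_0\equiv\E|g|^p>0$. But Taylor's formula gives
\[
\ell_1(v)-\ell_0(v)\sim\tfrac12p(p-1)v^{p-2},\qquad v\to\infty,
\]
a contradiction for $p\ne2$.

Fix $c$ with $v^\bbF(c)\ne v^\bbG(c)$. At equilibrium $N_2=|v-c'|$, so the choices $c'=v^\bbG(c)$ and $c'=v^\bbF(c)$ give the two games.
\end{proof}

\section{Deterministic kernels}

In Theorem \ref{sharp}, the size of a shock reacts to earlier shocks. With a deterministic $\kappa$ this is impossible: given $\Lambda$, the shocks are independent. The order of the constant is nevertheless the same.

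\begin{teo}\label{det}
Consider the systems \eqref{X}--\eqref{N} with deterministic $C^\infty$ kernels, driven by a time-changed Brownian motion with smooth rate in $[0,2]$. For each $1<p<\infty$, one of them satisfies
\[
V^\bbF\ge2^{-10}p^*\,V^\bbG>0 .
\]
For $p=1$ and each $n\ge1$, one of them satisfies $V^\bbF\ge n/8$ and $V^\bbG\le64$.
\end{teo}

The next lemma lets us replace a Gaussian shock by a bounded function, both in the control problem and in its dual. Bounded representations of this kind are familiar from Kashin's theorem, see \cite{LV}. To have bounds on both sides we use Grothendieck's inequality in its dual form \cite{Pis}: there is an absolute constant $K<2$ such that the Gram matrix of any finite family of real unit vectors is $K$ times a convex combination of matrices $(s_at_{a'})$, with $s_a,t_{a'}\in\{-1,1\}$. On a finite probability space, $\langle\cdot,\cdot\rangle$ denotes the $L^2$ product.

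\begin{lema}\label{groth}
For each $M\ge1$ there are a finite probability space $\Theta$, a subspace $Q\subseteq\R^\Theta$, a linear map $L:\R^M\to\R^\Theta$ and Borel maps $g\mapsto h_g$, $g\mapsto h'_g$ from $\R^M$ to $\R^\Theta$ with the following properties. The functions $Lg$, $h_g$, $h'_g$ and all elements of $Q$ have mean zero, and
\[
h_g-Lg\in Q,\qquad h'_g\perp Q,\qquad|h_g|\le4|g|,\qquad|h_g'|\le1,\qquad\langle Lg,h'_g\rangle\ge\tfrac12|g| .
\]
\end{lema}

\begin{proof}
Let $\mathcal N$ be a finite $\frac12$-net of the unit sphere containing the coordinate vectors $e_j$. Then $\max_{a\in\mathcal N}a\cdot g\ge|g|/2$ for all $g$. By separation, the convex hull of $\mathcal N$ contains the ball of radius $\frac12$. So $g=2|g|\sum_a\pi_a(g)\,a$ for some convex weights $\pi_a(g)$, which can be chosen Borel.

Grothendieck's inequality gives a finite probability space $\Theta$ and functions $s_a,t_a$ on it, with values $\pm1$, such that $a\cdot a'=K\langle s_a,t_{a'}\rangle$ for $a,a'\in\mathcal N$. After multiplying them all by one independent fair sign, we may assume that they have mean zero. Let $Q$ be the orthogonal complement of the constants and of all the $t_a$. Let $a(g)$ be the first maximiser of $a\cdot g$ in some ordering of $\mathcal N$, and put
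\[
Lg=K\sum_jg^js_{e_j},\qquad h_g=2K|g|\sum_a\pi_a(g)s_a,\qquad h'_g=t_{a(g)} .
\]
Then $\langle Lg,t_a\rangle=g\cdot a=\langle h_g,t_a\rangle$ for every $a\in\mathcal N$, and all the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
\emph{The construction.} Let $n=\lfloor p^*\rfloor\ge p^*/2$ if $p>1$, and let $n$ be arbitrary if $p=1$. We apply Lemma \ref{groth} with $M$ large, depending on $n$ and $p$. We use signs $\eps_1,\dots,\eps_{n+1}$ and the sites
\[
(x,\theta)\in S=\{-1,1\}^{n+1}\times\Theta^n,
\]
with the product measure, uniform in $x$. Let $I_k$ be the indicator of $\{x_j=\eps_j\text{ for all }j\le k\}$. For $l\ge k$, the average of $2^lI_l$ over $x_{>k}$ is $2^kI_k$. The functions $I_k-I_{k+1}$ are indicators of disjoint sets, of measures $2^{-k-1}$.

Stage $k=1,\dots,n$ consists of three steps, built as in Section \ref{blocks}.
\begin{enumerate}
\item The sign $\eps_k$ is disclosed.
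\item A shock $w_kI_kL_k$, selected by $\eps_{\le k}$, is added. Here $L_k=(Lg_k)(\theta_k)$, the vector $g_k$ is a standard Gaussian vector in $\R^M$ divided by $\sqrt M$, and $w_k>0$ is a constant.
\item A control $U_k\in E_k^0+E^1_k$ is added. The space $E_k^0$ consists of the functions whose average over $x_{>k}$ vanishes identically.
\end{enumerate}
A last window discloses $\eps_{n+1}$. The constants $w_k$ and the spaces $E_k^1$ are chosen below. The kernels are deterministic and smooth, and
\[
Z=\sum_{k=1}^n(w_kI_kL_k+U_k).
\]
We write $h_k=h_{g_k}(\theta_k)$, $h_k'=h'_{g_k}(\theta_k)$ and $g=(g_1,\dots,g_n)$. As $M\to\infty$, we have $|g_1|\to1$ in every $L^r$ with $r<\infty$. So we may assume that
\begin{equation}\label{M}
\E|g_1|^p\le2^p,\qquad\beta:=\E\langle Lg_1,h'_{g_1}\rangle\ge\tfrac14 .
\end{equation}

\emph{A lower bound for all $\bbF$-controls.} Let $Y$ be a bounded function of $((x_j\eps_j)_j,\theta,g)$. Suppose that, for all values of $\eps$ and $g$, it is orthogonal in $L^2(m)$ to every $E_k^1$. We claim that every $\bbF$-control satisfies
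\begin{equation}\label{dual}
\E\langle Z,Y\rangle=\sum_{k=1}^nw_k\,\E\langle I_kL_k,Y\rangle .
\end{equation}
Indeed, split $U_k=U^0_k+U_k^1$, with $U_k^j\in E_k^j$, by a fixed linear map. Then $\langle U_k^1,Y\rangle=0$. The vectors $U_k^0$ and $g_{\le k}$ are functions of $\eps_{\le k}$ and of $W$ up to the end of stage $k$. The family $g_{>k}$ is independent of $\eps$ and that part of $W$, jointly. So $\eps_{>k}$ is independent of $(U_k^0,\eps_{\le k},g)$. Averaging $Y$ over $\eps_{>k}$ gives a function that does not depend on $x_{>k}$, and such a function is orthogonal to $E_k^0$. Hence $\E\langle U^0_k,Y\rangle=0$, which proves \eqref{dual}.

\emph{The case $p\ge2$.} Take $w_k=1$. Let $E_k^1$ consist of the functions $f(x,\theta_k)$ with $f(x,\cdot)\in Q$ for every $x$. Under $\bbG$ we may choose
\[
U_k=(I_k-2I_{k+1})h_k+I_k(h_k-L_k)\in E_k^0+E_k^1 .
\]
This gives
\begin{equation}\label{Zbig}
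Z=2\sum_{k=1}^n(I_k-I_{k+1})h_k .
\end{equation}
The summands have disjoint supports, so $\|Z\|_p^p\le8^p\,\E|g_1|^p$. By \eqref{M}, $V^\bbG\le16$.

For the lower bound take the Riesz product
\begin{equation}\label{Ybig}
Y=2^nI_n\prod_{k=1}^n(1+h_k').
\end{equation}
It satisfies $0\le Y\le4^n$ and $\int Y\,dm=1$, so $\|Y\|_{p'}\le4^{n/p}\le4$. Its average over the $\theta_j$ with $j\ne k$ is $2^nI_n(1+h_k')$. Hence $Y\perp E_k^1$ and $\E\langle I_kL_k,Y\rangle=\beta$. By \eqref{dual} and H\"older's inequality, $V^\bbF\ge n\beta/4\ge p/32$.

\emph{The case $1\le p<2$.} The disjoint sum and the Riesz product now exchange roles. Take $w_k=2^k$. Let $E_k^1$ consist of the functions $f(x,\theta_1,\dots,\theta_k)$ whose average over $\theta_k$ vanishes identically, and whose average over $\theta_{<k}$ belongs to $Q$ for every $x$. Put $R_0=1$ and $R_k=\prod_{j\le k}(1+h_j/8)$. Under $\bbG$ choose
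\[
U_k=(2^nI_n-2^kI_k)R_{k-1}h_k+2^kI_k(R_{k-1}h_k-L_k).
\]
The first term lies in $E_k^0$. The second lies in $E_k^1$, because $R_{k-1}$ has average $1$ over $\theta_{<k}$. Since $R_{k-1}h_k=8(R_k-R_{k-1})$, we obtain
\[
Z=8\cdot2^nI_n\,(R_n-1).
\]
Under $P\otimes m$, the variables $I_n$ and $R_n$ are independent, and $\|2^nI_n\|_p=2^{n(p-1)/p}\le2$. On $\{|g_1|\le2\}$, the function $1+h_1/8$ has values in $[0,2]$ and mean $1$ on $\Theta$. By independence of the factors of $R_n$,
\[
\|R_n\|_p^p\le\Big(2^{p-1}+\E\big[(1+|g_1|/2)^p\,\mathbf 1_{\{|g_1|>2\}}\big]\Big)^n .
\]
As $M\to\infty$, the right-hand side tends to $2^{n(p-1)}\le2^p$. For large $M$ we therefore have $\|R_n\|_p\le3$, and $V^\bbG\le8\cdot2\cdot4=64$.

For the lower bound take $Y=\sum_{j=1}^n(I_j-I_{j+1})h_j'$, so that $|Y|\le1$. Each summand is orthogonal to every $f\in E_k^1$. For $j<k$ this follows by averaging over $\theta_k$, and for $j>k$ by averaging over $\theta_j$. For $j=k$ it follows by averaging over $\theta_{<k}$ and using $h'_{g_k}\perp Q$. Moreover, only the summand $j=k$ contributes to $\langle I_kL_k,Y\rangle$, and so $2^k\E\langle I_kL_k,Y\rangle=\beta/2$. By \eqref{dual}, $V^\bbF\ge n\beta/2\ge n/8$.

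This proves the claim for $p=1$. For $p>1$, both cases give $V^\bbF\ge2^{-10}p^*V^\bbG$ and $V^\bbF>0$. Then $V^\bbG>0$ by Theorem \ref{upper}.
\end{proof}

We close with two changes of the model after which no constant can be put in \eqref{main}, even for $p=2$.

\begin{obs}[Maximal costs]
Replace \eqref{N} by $(\E\sup_t|X^u(t)|^p)^{1/p}$, with $1\le p<\infty$. Use the system with $w_k=1$ above, with $n$ arbitrary. Here $\sup_t|X^u(t)|=\|\varphi\|_\infty\max_S|Z|$. The function \eqref{Ybig} is a probability density on $S$, so \eqref{dual} gives $\E\max_S|Z|\ge n/4$ for every $\bbF$-control. Under $\bbG$, \eqref{Zbig} gives $\max_S|Z|\le8\max_k|g_k|$, and the $L^p$ norm of this bound tends to $8$ as $M\to\infty$. The ratio of the values is thus unbounded.
\end{obs}

\begin{obs}[Multiplicative noise]
Let $\kappa$ depend linearly on the state, as is allowed in \cite{DG}. Take $T=3$, two sites $\pm$, the free term $x_0=\varphi_++\varphi_-$, and a control in $\{(w,-w)\}$ followed by the disclosure of one sign $\eps$. Let $\lambda=1$ on the support of $\varphi_\eps$ and $\lambda=0$ on that of $\varphi_{-\eps}$. Put $\kappa(t,s,x)=\varphi(t-2)\chi(s)x$, where $\chi\in C_c^\infty(1,2)$ equals $1$ on both supports, and let $q=\mathbf 1_{(2,3)}$. For $t>2$,
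\[
X^u(t)=\varphi(t-2)\,(1+\eps w)\int\varphi_\eps\,dW .
\]
Under $\bbG$ the choice $w=-\eps$ has cost zero. Under $\bbF$ we have $\E|1+\eps w|^p\ge1$, and the last integral is a non-degenerate Gaussian variable independent of $(\eps,w)$ when the two sites have equal mass. Hence $V^\bbG=0<V^\bbF$.
\end{obs}

\begin{thebibliography}{99}\small
\bibitem{ABZ} B. Acciaio, J. Backhoff-Veraguas and A. Zalashko. Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. \emph{Stochastic Process. Appl.} 130, 2020.
\bibitem{AIS} J. Amendinger, P. Imkeller and M. Schweizer. Additional logarithmic utility of an insider. \emph{Stochastic Process. Appl.} 75, 1998.
\bibitem{AAG} B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan and J. Vitter. Load balancing in the $L_p$ norm. \emph{Proc. 36th FOCS}, 1995.
\bibitem{ANR} Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. \emph{J. Algorithms} 18, 1995.
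\bibitem{BO} R. Ba\~nuelos and A. Os\k{e}kowski. Martingales and sharp bounds for Fourier multipliers. \emph{Ann. Acad. Sci. Fenn. Math.} 37:251--263, 2012.
\bibitem{Bou} J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. \emph{Ark. Mat.} 21:163--168, 1983.
\bibitem{BSS} D. Brown, J. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Oper. Res.} 58, 2010.
\bibitem{Bur} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12:647--702, 1984.
\bibitem{Choi} K. P. Choi. A sharp inequality for martingale transforms and the unconditional basis constant of a monotone basis in $L^p(0,1)$. \emph{Trans. Amer. Math. Soc.} 330:509--529, 1992.
\bibitem{DG} G. Di Nunno and M. Giordano. Maximum principles for stochastic time-changed Volterra games. arXiv:2012.06449.
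\bibitem{DG2} G. Di Nunno and M. Giordano. Stochastic Volterra equations with time-changed L\'evy noise and maximum principles. arXiv:2011.07341.
\bibitem{DHKV} G. Di Nunno, H. Haferkorn, A. Khedher and M. Vanmaele. Utility maximisation and change of variable formulas for time-changed dynamics. arXiv:2407.02915.
\bibitem{DS} G. Di Nunno and S. Sjursen. BSDEs driven by time-changed L\'evy noises and optimal control. \emph{Stochastic Process. Appl.} 124, 2014. arXiv:1312.5120.
\bibitem{GMS} S. Geiss, S. Montgomery-Smith and E. Saksman. On singular integral and martingale transforms. \emph{Trans. Amer. Math. Soc.} 362:553--575, 2010.
\bibitem{KS} U. Krengel and L. Sucheston. Semiamarts and finite values. \emph{Bull. Amer. Math. Soc.} 83, 1977.
\bibitem{LV} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{Pis} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
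\end{thebibliography}
\end{document}
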